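# Learning Latent Directed Information Trees from One Stationary Trajectory: A Tight Quasi-Polynomial Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how long a tree of interacting random processes must be watched before its hidden causal structure can be learned. Each process takes values in a finite alphabet and depends on its own recent past and on the latest symbol of its parent. Only $m$ of the processes are observed, along a single trajectory in steady state. For all positive nonsingular kernels, the observed law determines the minimal latent directed information tree, including its hidden nodes and the direction of every edge. Under fixed bounds on memory, positivity and conditioning, our algorithm recovers the tree from $m^{O(\log m)}$ time steps. We also prove that $m^{\Omega(\log m)}$ steps are necessary, already with four symbols and one step of memory. Without memory, polynomially many samples are known to suffice.**

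## I. Introduction

A latent tree explains the dependence among observed quantities by hidden quantities whose number and connections are unknown. When the nodes are random variables and independent samples are available, the theory is well developed. Nonsingular transition matrices make the undirected tree identifiable [5], [6]. If their determinants are bounded away from $0$ and $1$ in absolute value, polynomially many samples suffice [7], [8].

Causal questions call for nodes that are random processes. Directed information graphs [3] provide such a model. Etesami, Kiyavash and Coleman [1] posed the problem of learning a minimal latent directed information tree, and later extended their approach to polytrees [2]. Their discrepancy measure counts how many initial symbols of one process are independent of another process. It reads the tree from the start-up of the system. In steady state the first recorded symbols are typically dependent already, and the measure is zero.

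Stationary data have been treated for linear dynamics [9], [10]. For finite alphabets, Zhang et al. [11] learn the parameters of a tree of Markov processes when the tree is known and every node emits an observation. They also point out that the steady-state distribution is not a latent tree distribution. Indeed, a window of a hidden process does not separate the windows of its neighbors, which remember its earlier values. In phylogenetics, distances are known for particular models with dependent sites [12].

The aim of this paper is to solve the problem of [1] from one stationary record and to find its cost. The contributions are as follows.

1. The rooted tree is identifiable whenever the kernels are positive and the one-step matrices from parent to child are nonsingular. Observed nodes may be internal, degrees are unrestricted, and no genericity or small-noise condition is needed.
2. A trajectory of length $m^2e^{O(D^2)}\log m$ suffices, where $D\le 1+\log_2m$ is the depth of the tree (Theorem 5.6).
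3. A trajectory of length $e^{\Omega(D^2)}$ is necessary for some trees with $D=\log_2 m$ (Theorem 6.2). The minimax length is therefore $m^{\Theta(\log m)}$.

To our knowledge, no polynomial or quasi-polynomial guarantee was known for this problem, and neither was the lower bound.

Several ingredients have precedents. Ranks of flattenings were used for trees of random variables in [13], [14]. Reconstruction from short quartets by Dekker's inference rules is due to [7]. The mechanism of the lower bound resembles the decay $e^{-ct^2}$ predicted in [15] for operators that spread through a noisy one-dimensional circuit.

Section III introduces the model and a local inversion lemma. Section IV treats the combinatorial reconstruction. Section V builds the statistical tests and locates the root. Section VI proves the lower bound.

## II. Notations

All processes take values in an alphabet of size $q\ge2$. For an integer interval $I$, we write $X_{v,I}=(X_{v,t})_{t\in I}$. The supremum norm of a function is $\|f\|$. For a matrix $K$, the largest absolute row sum is $\|K\|_\infty$, the spectral norm is $\|K\|_2$, and the $j$th largest singular value is $\sigma_j(K)$. The spectral norm is at most the sum of the absolute values of the entries.

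Let $T$ be a tree with node set $V$, directed away from its root $r$. A node $v$ has parent $\mathrm{pa}(v)$ and level $\mathrm{lev}(v)=\mathrm{dist}(r,v)$. The subtree $T_v$ consists of $v$ and its descendants. The undirected path between $a$ and $b$ is $\langle a,b\rangle$, and its *top* is its node of least level.

There are $m\ge2$ observed nodes, and the rest are hidden. Recovering $T$ means recovering it up to the names of the hidden nodes.

## III. Generative Models & Local Inversion

*Definition 3.1:* A *tree model with memory* $\ell\ge1$ is a stationary process with

$$P(X_{V,t}=x\mid \text{past})=\prod_{v\in V}p_v\big(x_v\mid X_{v,[t-\ell,t-1]},\,X_{\mathrm{pa}(v),t-1}\big). \tag{1}$$

The last argument is absent at the root. The preceding $\ell$ symbols of a node form its *state*. For $v\ne r$ and a state $s$, let $K_v^s$ be the $q\times q$ matrix $K_v^s(x,y)=p_v(y\mid s,x)$.

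*Assumption 1:* Every $p_v$ is bounded below by $\eta>0$.

*Assumption 2:* Every $K_v^s$ is invertible, with $\|(K_v^s)^{-1}\|_\infty\le\Lambda$. We take $\Lambda\ge2$.

*Assumption 3:* Every hidden node has at least two children.

Assumptions 1 and 3 express the positivity and minimality required in [1]. Assumption 2 is the classical condition for trees of variables, imposed at each state. It makes every kernel depend on the parent, so $T$ is the directed information graph of the system [3]. Assumption 3 gives $|V|\le2m$.

*Example 1:* Suppose a node copies its parent with probability $\alpha>0$, and otherwise draws from an arbitrary positive distribution that depends on its state. Then $K_v^s=\alpha \mathrm{Id}+(1-\alpha)J_s$, where $J_s$ is stochastic with equal rows. Its inverse is $(\mathrm{Id}-(1-\alpha)J_s)/\alpha$, so $\Lambda=2/\alpha$ works.

*Definition 3.2:* The *depth* $D$ is the least positive integer such that each endpoint of each edge is within distance $D$ of an observed node on its own side of that edge.

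By Assumption 3, each $v$ is within distance $\log_2m$ of an observed node of $T_v$. A hidden upper endpoint has another child. Hence $D\le1+\log_2m$.

We realize (1) with one independent noise variable for each node and time. By Assumption 1, we can arrange that with probability $q\eta$ the noise *refreshes* the node, dictating a uniform symbol regardless of its inputs. A run of $\ell$ refreshes erases the state. Thus each variable is almost surely a function of the noise of its node and of that node's ancestors.

As observed in [1], each edge adds one unit of delay. We remove it by passing to *staggered time*,

$$Y_{v,t}=X_{v,t+\mathrm{lev}(v)},$$

and reindex the noise in the same way. Then $Y_{v,t}$ is generated from its state, from $Y_{\mathrm{pa}(v),t}$ and from the noise at $(v,t)$. It depends only on noise at staggered times at most $t$.

Let $\mathcal F_v$ be the $\sigma$-field of all noise outside $T_v$. It determines every trajectory outside $T_v$. Write $I^{(k)}$ for the interval $I$ extended by $\ell k$ steps into the past.

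*Lemma 3.3 (Local inversion):* Let $v_0\to\dots\to v_k$ be a directed path with $k\ge1$, and let $G$ be a function of $(Y_{v_i,I})_{0\le i\le k}$. There is a function $\widehat G$ of $Y_{v_k,I^{(k)}}$ alone such that

$$E[\widehat G\mid\mathcal F_{v_1}]=E[G\mid\mathcal F_{v_1}],\qquad \|\widehat G\|\le\Lambda^{k(|I|+\ell k)}\|G\|. \tag{2}$$

*Proof:* Let $K^s_{v,j}$ be the matrix of the channel from $j$ symbols of the parent to $j$ symbols of $v$, started in state $s$. Separating the first step gives

$$K^s_{v,j}=(K_v^s\otimes \mathrm{Id})\ \bigoplus_y K^{sy}_{v,j-1},$$

where $sy$ is the state after emitting $y$. By induction, $K^s_{v,j}$ is invertible and $\|(K^s_{v,j})^{-1}\|_\infty\le\Lambda^j$.

Let $s=(s_1,\dots,s_k)$ be the states of $v_1,\dots,v_k$ just before $I$. The noise of these nodes during $I$ is independent of $(\mathcal F_{v_1},s)$. Therefore $E[G\mid\mathcal F_{v_1},s]=g_s(Y_{v_0,I})$ for functions with $\|g_s\|\le\|G\|$. Put

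$$G_1=\big((K^{s_1}_{v_1,|I|})^{-1}g_s\big)(Y_{v_1,I}).$$

This has the same conditional expectation given $(\mathcal F_{v_1},s)$, and $\|G_1\|\le\Lambda^{|I|}\|G\|$. It involves only $v_1,\dots,v_k$, on the interval $I^{(1)}$. Repeat the step along the path. Since $\mathcal F_{v_1}\subseteq\mathcal F_{v_2}\subseteq\cdots$, every step preserves the expectation given $\mathcal F_{v_1}$. ∎

We call $\widehat G$ the *estimator of $G$ at $v_k$*. For a path of length zero we set $\widehat G=G$. If $G$ involves only $v_0$, then $E[\widehat G\mid\mathcal F_{v_1}]=G$. Thus a finite window of a descendant gives an exactly unbiased estimate, even though that window depends on the whole past of $v_0$.

*Lemma 3.4:* Fix a pattern on a set of nodes and $W$ consecutive times. Its frequency in a trajectory of length $n\ge2W$ differs from its probability by more than $\xi$ with probability at most

$$2\exp\big(-n\xi^2/(8\tau^2)\big),\qquad \tau=W+2m\ell(q\eta)^{-\ell}.$$

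*Proof:* Run two copies of the system from different histories with the same future noise. Treat the nodes one at a time, parents first, in blocks of $\ell$ steps. With probability $(q\eta)^\ell$ the current node is refreshed throughout a block, and it then agrees in the two copies forever. The expected coupling time is thus at most $2m\ell(q\eta)^{-\ell}$.

Now reveal the history of all nodes up to time $0$, and then each of the next $n$ steps. By the coupling, the Doob martingale of the pattern count has $n+1$ increments bounded by $\tau$. There are at least $(n+1)/2$ windows, so Azuma's inequality gives the claim. ∎

## IV. Recovery of the Skeleton

The *skeleton* $T^\circ$ is the undirected tree underlying $T$, with the root suppressed if it is hidden and has exactly two children. Every hidden node of $T^\circ$ has degree at least three.

*Definition 4.1:* For observed nodes $a,b,c,d$, not necessarily distinct, the *quartet* $ab|cd$ is *true* if $\langle a,b\rangle$ and $\langle c,d\rangle$ share no node. It is *tight* if, in addition, a single edge of $T^\circ$ joins the two paths. Its *diameter* is the largest distance in $T$ among the four nodes. We identify quartets that differ by a swap within a pair or a swap of the pairs.

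Consider the rules

$$ab|ce,\ \ ae|cd\ \Longrightarrow\ ab|cd, \tag{3}$$

$$ab|cd,\ \ ab|ce\ \Longrightarrow\ ab|de. \tag{4}$$

From now on let $R=4D+6$. The next result adapts the closure method of [7] to arbitrary degrees and observed internal nodes.

*Theorem 4.2:* Let $\mathcal Q$ be a set of true quartets that contains every tight quartet of diameter at most $R$. Its closure under (3) and (4) is the set of all true quartets. Moreover, $T^\circ$ can be computed from $\mathcal Q$ in time polynomial in $m$.

*Proof:* We first check that the rules are valid. Rule (4) holds because $\langle d,e\rangle\subseteq\langle c,d\rangle\cup\langle c,e\rangle$. For (3), take an edge separating $a,b$ from $c,e$, and an edge separating $a,e$ from $c,d$. If $d$ were on the side of $a$ for the first edge, all four intersections of the sides of these edges would be nonempty. This is impossible in a tree.

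Next let $ab|cd$ be true, with $\mathrm{dist}(a,b)$ and $\mathrm{dist}(c,d)$ at most $2D+1$. Let $x_0,\dots,x_k$ be the path of $T^\circ$ that joins $\langle a,b\rangle$ to $\langle c,d\rangle$. Put $e_{-1}=a$, $e_0=b$, $e_k=c$ and $e_{k+1}=d$. For $0<i<k$, let $e_i=x_i$ if $x_i$ is observed. Otherwise choose an observed $e_i$ within distance $D+1$ of $x_i$, in a third branch at $x_i$. The quartets

$$e_{i-1}e_i\,|\,e_{i+1}e_{i+2},\qquad 0\le i<k, \tag{5}$$

are tight and have diameter at most $2(2D+1)+4=R$.

We claim that the closure contains $e_je_{j'}|e_{i+1}e_{i+2}$ for all $j,j'\le i$. For $i=0$ this follows from (5) and (4). For $i>0$ and $j<i$, induction gives $e_{i-1}e_j|e_{i+1}e_i$. Together with (5), rule (3) yields $e_{i-1}e_j|e_{i+1}e_{i+2}$. Rule (4) supplies the other pairs. The case $i=k-1$ gives $ab|cd$.

For a general true quartet, take an edge of $T$ that separates its paths. Assign to each node an observed node within distance $D$ on the same side of this edge, assigning observed nodes to themselves. Such a node exists by Definition 3.2, applied to the incident edge that leads toward the cut. Neighbors receive nodes at distance at most $2D+1$. Hence any two observed nodes on one side are linked, on that side, by a chain of such short pairs. Apply (4) along the chains on both sides.

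Finally, for $c\notin\langle a,b\rangle$, the set $\{e:ab|ce\}$ consists of the observed nodes in one component of $T^\circ\setminus\langle a,b\rangle$. It is therefore one side of the split of the observed nodes defined by an edge. Every edge $\{x,y\}$ arises in this way: take $a=b=x$ if $x$ is observed, and otherwise take $a,b$ in two other branches at $x$. A tree whose unlabeled nodes have degree at least three is determined by its splits, and can be built from them in polynomial time [16, Ch. 3]. ∎

## V. Rank Tests for Latent Directed Information Trees

*Definition 5.1:* For tuples $A,B$ of observed nodes, $F(A|B)$ is the matrix of joint probabilities of $X_{A,[1,w]}$ and $X_{B,[1,w]}$.

A single separating node transmits about $w$ symbols, while two disjoint paths transmit about $2w$. We choose $w$ so that this difference exceeds the contribution of memory. Put $\beta=(\eta/(q\Lambda))^5$. Let $L$, and then $w$, be the least positive integers with

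$$(1-\eta)^{L/4}\le\beta^R/4,\qquad w\ge12\ell L,\qquad Lq^{4\ell L}(1-\eta)^{w/2}<1. \tag{6}$$

Then $L\ge R$. Define

$$N=q^{\,w-3\ell R},\qquad \varepsilon=\beta^{Rw}.$$

With constants depending only on $q$ and $\eta$,

$$w=O(\ell D\log\Lambda),\qquad \log(1/\varepsilon)=O(\ell D^2\log^2\Lambda). \tag{7}$$

*Lemma 5.2:* Suppose $a,b,c,d$ are pairwise within distance $2L$, and neither $ab|cd$ nor $ad|cb$ is true. Then $\operatorname{rank}F(ac|bd)<N^2$.

*Proof:* By Menger's theorem, some node $z$ meets every path from $\{a,c\}$ to $\{b,d\}$. At most one of these sets has a member outside $T_z$, so we may assume $a,c\in T_z$. Let $S=(\langle z,a\rangle\cup\langle z,c\rangle)\setminus\{z\}$. Then $|S|\le4L$, and $b,d\notin T_v$ for all $v\in S$.

The windows of $a$ and $c$ are determined by $Z=(X_{z,[0,w]},X_{S,[1-\ell,0]})$ and by the noise of $S$ at the original times $1,\dots,w$. This noise is independent of $(Z,X_b,X_d)$. The two sides are therefore conditionally independent given $Z$. The rank is at most $q^{w+1+4\ell L}$, which is less than $N^2$ by (6). ∎

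*Lemma 5.3:*

(i) If $\mathrm{dist}(a,b)\le R$, then $\sigma_N(F(a|b))\ge\varepsilon$.

(ii) If $ab|cd$ is tight and has diameter at most $R$, then $\sigma_{N^2}(F(ac|bd))\ge\varepsilon$ and $\sigma_{N^2}(F(ad|bc))\ge\varepsilon$.

*Proof:* The levels of the observed nodes differ by at most $R$, so their windows share a staggered interval of length $w-R$. Choose $I$ of length $w-3\ell R$ such that $I^{(R+1)}$ lies in this interval. Below, $x,y,x',y'$ range over the $N$ patterns on $I$.

We start with (ii). Suppose first that the joining edge is an edge $v\to u$ of $T$. By symmetry, assume that $u$ is the top of $\langle a,b\rangle$ and that $v\in\langle z,c\rangle$, where $z$ is the top of $\langle c,d\rangle$. Swapping $a$ and $b$ exchanges the two matrices up to transposition, so it suffices to treat $F(ac|bd)$.

Let $h_y$ be the estimator of $\mathbf 1(Y_{z,I}=y)$ at $v$. Define

$$A_{xy}=\frac{h_y\,\mathbf 1(Y_{u,I}=x)}{\prod_{t\in I}p_u(Y_{u,t}\mid Y_{u,[t-\ell,t-1]},Y_{v,t})},\qquad B_{xy}=\mathbf 1(Y_{u,I}=x)\,\mathbf 1(Y_{z,I}=y).$$

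The product $A_{xy}B_{x'y'}$ vanishes unless $x=x'$. Given $\mathcal F_u$ and the state of $u$ before $I$, the denominator cancels the probability that $Y_{u,I}=x$. Hence

$$E[A_{xy}B_{x'y'}]=\mathbf 1(x=x')\,E[h_y\mathbf 1(Y_{z,I}=y')]=\mathbf 1(x=x',\,y=y')\,P(Y_{z,I}=y). \tag{8}$$

Suppose instead that the joining edge passes through a suppressed root. The tops $u,z$ of the two paths are then its children. Set $v=z$, define $B_{xy}$ as above, and put $A_{xy}=B_{xy}$.

In both cases, the $N^2\times N^2$ matrix $\Delta=(E[A_{xy}B_{x'y'}])$ is diagonal with entries at least $\eta^{2w}$. Also, $A_{xy}$ is a function of windows of $u$ and $v$, with $\|A_{xy}\|\le\eta^{-w}\Lambda^{Rw}$.

Expand $A_{xy}$ into at most $q^{2w}$ products of an indicator at $u$ and an indicator at $v$. Replace these by their estimators at $a$ and $c$, respectively, and call the result $f_{xy}$. Replace the two factors of $B_{xy}$ by their estimators at $b$ and $d$, and call the result $g_{xy}$. All windows stay inside $I^{(R+1)}$, and

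$$\|f_{xy}\|\le q^{2w}\eta^{-w}\Lambda^{3Rw},\qquad\|g_{xy}\|\le\Lambda^{2Rw}.$$

Consider the directed paths from $u$ to $a$, from $u$ to $b$, from $v$ to $c$ and from $z$ to $d$. Those of positive length enter pairwise disjoint subtrees that contain none of $u,v,z$. Given the noise outside these subtrees, the four estimators are independent and unbiased. Thus $E[f_{xy}g_{x'y'}]=E[A_{xy}B_{x'y'}]$.

Let $\Phi$ and $\Psi$ have rows $f_{xy}$ and $g_{xy}$. We have shown that $\Phi F(ac|bd)\Psi^{\mathsf T}=\Delta$. Both matrices have at most $q^{2w}$ rows and columns, so

$$\sigma_{N^2}(F(ac|bd))\ge\frac{\eta^{2w}}{\|\Phi\|_2\|\Psi\|_2}\ge\eta^{3w}q^{-6w}\Lambda^{-5Rw}\ge\varepsilon .$$

For (i), let $u$ be the top of $\langle a,b\rangle$, and use the estimators of $\mathbf 1(Y_{u,I}=x)$ at $a$ and at $b$. The same argument gives $\sigma_N(F(a|b))\ge\eta^wq^{-2w}\Lambda^{-2Rw}\ge\varepsilon$. ∎

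Lemma 5.2 applies only to nearby nodes. The next lemma allows us to discard distant ones.

*Lemma 5.4:* If $\mathrm{dist}(a,b)>2L$, then $\sigma_N(F(a|b))\le\varepsilon/4$.

*Proof:* After swapping $a$ and $b$ if necessary, there is a path $v_0\to\dots\to v_L=a$ with $b\notin T_{v_1}$. Let $I$ be the window of $a$ in staggered time. Conditioning on the states $s$ of $v_1,\dots,v_L$ before $I$ gives

$$F(b|a)=\sum_s H_s\,K^{s_1}_{v_1,w}\cdots K^{s_L}_{v_L,w}.$$

Here $H_s$ contains the joint probabilities of the window of $b$, the states $s$, and $Y_{v_0,I}$. In particular $\sum_s\|H_s\|_2\le1$.

Each factor $K^{s_i}_{v_i,w}$ is stochastic with entries at most $(1-\eta)^w$. Its squared Frobenius norm is therefore at most $q^w(1-\eta)^w$. Consequently it has norm at most $(1-\eta)^{w/4}$ on a subspace of codimension at most $q^w(1-\eta)^{w/2}$.

Consider the vectors whose successive images lie in these subspaces for every $s$. By (6), they form a space of codimension at most

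$$Lq^{\ell L}q^w(1-\eta)^{w/2}<N.$$

On this space $F(b|a)$ has norm at most $(1-\eta)^{Lw/4}\le\varepsilon/4$. The min-max formula for singular values finishes the proof. ∎

It remains to direct the edges. A *candidate* $\rho$ is a node of $T^\circ$ or a new hidden node subdividing one of its edges. Rooting at $\rho$ defines levels $\mathrm{lev}_\rho$ and a staggering $Y^\rho_{v,t}=X_{v,t+\mathrm{lev}_\rho(v)}$. The true root $r$ is one of the candidates.

An observed triple $(b;a,c)$ is *admissible* for $\rho$ if $\rho$ lies on both $\langle b,a\rangle$ and $\langle b,c\rangle$, and all three nodes have $\mathrm{lev}_\rho\le R$. Put $\mu=q\Lambda^{3Rw}$ and

$$\Gamma_\rho(b;a,c)=\max_{f,x}\Big\{E\big[f\,\mathbf 1(Y^\rho_{a,[-w,0]}=x)\big]-\mu\sum_{x'}\Big|E\big[f\,\mathbf 1(Y^\rho_{\{a,c\},[-2w,-1]}=x')\big]\Big|\Big\}, \tag{9}$$

where $f$ ranges over functions of $Y^\rho_{b,[-w,0]}$ with $\|f\|\le1$. This statistic looks for an innovation: a function of $b$ that is orthogonal to the past of $a$ and $c$, but not to the present of $a$.

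*Lemma 5.5:* Every triple admissible for $r$ has $\Gamma_r\ge\varepsilon$. Every candidate $\rho\ne r$ has an admissible triple with $\Gamma_\rho=0$.

*Proof:* Fix a symbol $x_0$ and let

$$g=\mathbf 1(Y_{r,0}=x_0)-p_r(x_0\mid Y_{r,[-\ell,-1]}).$$

Let $f$ and $f'$ be its estimators at $b$ and $a$. Both have norm at most $\Lambda^{Rw}$. By admissibility and (2), $E[f\phi]=E[g\phi]$ for every bounded function $\phi$ of $(Y_a,Y_c)$. This is zero if $\phi$ involves only negative times, so the penalty in (9) vanishes. On the other hand, $E[ff']=E[g^2]\ge\eta/2$. Normalizing $f$, expanding $f'$ into indicators and choosing the sign of $f$ gives

$$\Gamma_r\ge(\eta/2)\,q^{-w-1}\Lambda^{-2Rw}\ge\varepsilon.$$

Now let $\rho\ne r$. There is an edge $z\to u$ of $T$ such that $\rho$ equals $u$ or subdivides that edge. By Assumption 3 we can choose observed nodes as follows:

- $b\in T_u$, within distance $D$ of $u$;
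- $a\in T_z\setminus T_u$, within distance $D+1$ of $z$;
- if $z$ has a parent $y$, a node $c\in T_y\setminus T_z$ within distance $D+1$ of $y$, and otherwise $c=a$.

This triple is admissible. By stationarity, shift time so that $Y_b^\rho=Y_b$. The difference $\mathrm{lev}_\rho-\mathrm{lev}$ is constant along edges directed in the same way by both roots. It strictly increases along the skeleton edges leading from $\rho$ toward $r$, including an edge subdivided by either root. Hence $Y^\rho_{a,t}=Y_{a,t+j}$ with $j\in\{1,2\}$. If $y$ exists, then $Y^\rho_{c,t}=Y_{c,t+j'}$ with $j'\in\{j+1,j+2\}$.

Fix $f$ and $x$ in (9), and put $\psi=\mathbf 1(Y_{a,[j-w,j]}=x)$. Average $\psi$ over the noise of the nodes of $\langle z,a\rangle$ at staggered time $j$. Since $j\ge1$, the function $f$ does not involve this noise. Therefore

$$E[f\psi]=\sum_\alpha E\big[f\,\mathbf 1(Y_{y,j}=\alpha)\,G_\alpha\big], \tag{10}$$

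where $G_\alpha$ is a function of the nodes of $\langle z,a\rangle$ on $[j-w,j-1]$, with $\|G_\alpha\|\le1$. If $z=r$, there is one term and no indicator.

Use Lemma 3.3 to replace $G_\alpha$ by its estimator at $a$. Then replace $\mathbf 1(Y_{y,j}=\alpha)$ by its estimator at $c$. Each replacement preserves (10), because the other factors involve only nodes outside the subtree that the relevant path enters.

The first estimator uses times in $[j-2w,j-1]$. The second uses times in $[j-\ell R,j]\subseteq[j'-2w,j'-1]$. Thus $E[f\psi]=E[f\phi]$ for a function $\phi$ of $Y^\rho_{\{a,c\},[-2w,-1]}$ with $\|\phi\|\le\mu$. The penalty in (9) is therefore at least the first term. Since $f=0$ is allowed, $\Gamma_\rho=0$. ∎

The algorithm uses empirical versions of these quantities, computed from pattern frequencies in windows of length $3w$.

1. Call $a,b$ *near* if $a=b$ or $\sigma_N(F(a|b))\ge\varepsilon/2$.
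2. For pairwise near $a,b,c,d$, accept $ab|cd$ if both $F(ac|bd)$ and $F(ad|bc)$ have $\sigma_{N^2}\ge\varepsilon/2$.
3. Build $T^\circ$ from the accepted quartets by Theorem 4.2.
4. Root it at the candidate for which every admissible triple has $\Gamma_\rho\ge\varepsilon/2$.

*Theorem 5.6:* There is a constant $C=C(q,\eta)$ such that, under Assumptions 1–3, the algorithm recovers the directed tree $T$ with probability at least $1-\delta$ from one observed trajectory of length

$$n\ \ge\ m^2\exp\big(C\ell D^2\log^2\Lambda\big)\log(m/\delta). \tag{11}$$

It needs only upper bounds on $\ell$, $D$, $\Lambda$ and $1/\eta$, which then take their places in (11). Its running time is polynomial in $n$.

*Proof:* Apply Lemma 3.4 with $W=3w$ and $\xi=\varepsilon q^{-12w}/(5(1+\mu))$. There are at most $m^4q^{12w}$ patterns on quadruples of observed nodes. By (7) and a union bound, with probability at least $1-\delta$ every empirical window law of at most four nodes has $\ell^1$ error at most $\varepsilon/(5(1+\mu))$. Each singular value and each statistic (9) then has error at most $\varepsilon/5$.

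By Lemmas 5.3 and 5.4, pairs within distance $R$ are near, and near pairs are within distance $2L$. By Lemma 5.3, all tight quartets of diameter at most $R$ are accepted.

If a false quartet $ab|cd$ were accepted, Lemma 5.2 applied to its two matrices would make both $ad|bc$ and $ac|bd$ true. The corresponding edges would have sides with four nonempty intersections, which is impossible. Hence Step 3 returns $T^\circ$. Lemma 5.5 shows that Step 4 returns $r$.

All matrices have size $q^{O(w)}$, and for each $x$ the maximization in (9) is a linear program of size $q^{O(w)}$. The number of tests is polynomial in $m$. ∎

In particular, two models satisfying Assumptions 1–3 with the same observed law have the same directed tree. To see this, run the algorithm with bounds valid for both.

## VI. A Matching Lower Bound

We construct models in which every parity check that reaches the top of the tree involves quadratically many noisy symbols. Write $\mathrm{wt}(S)$ for the number of nonzero coefficients of a Laurent polynomial $S$ in an indeterminate $\zeta$.

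*Lemma 6.1:* There is an absolute constant $h_0$ with the following property. For all $h\ge h_0$ and $\ell\ge1$, there are $a_0,\dots,a_{h-1}\in\mathbb F_2[\zeta]$ of degree $\ell$ such that every nonzero solution in Laurent polynomials of

$$S_{k+1}=a_kS_k+S_{k-1},\qquad 0\le k<h, \tag{12}$$

satisfies $\sum_{k=0}^h\mathrm{wt}(S_k)\ge\ell h^2/2000$.

*Proof:* Put $k_0=\lfloor h/2\rfloor$ and $j=\lfloor h/4\rfloor$, and let $\deg0=-\infty$. No two consecutive $S_k$ vanish.

Suppose first that $\deg S_{k_0}\ge\deg S_{k_0-1}$. Then $\deg S_{k+1}=\deg S_k+\ell$ for all $k\ge k_0$. The ratios $Q_k=S_{k+1}/S_k$, expanded in decreasing powers of $\zeta$, have degree $\ell$. For $k>k_0$ they satisfy

$$Q_k=a_k+1/Q_{k-1}.$$

Thus $a_k$ is the polynomial part of $Q_k$. The leading $2\ell i$ coefficients of $Q_k$ determine both $a_k$ and the leading $2\ell(i-1)$ coefficients of $Q_{k-1}$. For $k_0+j\le k<h$, a fixed procedure therefore computes the word $(a_k,\dots,a_{k-j+1})$ from the leading $2\ell j$ coefficients of $S_{k+1}$ and of $S_k$.

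Call a word *bad* if this procedure produces it from two strings that each contain at most $\ell j/50$ ones. With $H_2$ the binary entropy, the number of bad words is at most

$$2^{4\ell jH_2(1/100)}\le2^{\ell j/3}.$$

Choose the $a_k$ independently and uniformly among the $2^\ell$ polynomials of degree $\ell$. The probability that some $j$ consecutive ones form a bad word, in either order, is at most $2h\,2^{-2\ell j/3}$. This is less than one for large $h$. Fix a choice with no such word.

Then $\mathrm{wt}(S_k)+\mathrm{wt}(S_{k+1})>\ell j/50$ whenever $k_0+j\le k<h$. If instead $\deg S_{k_0-1}>\deg S_{k_0}$, apply the same argument to the reversed recurrence $S_{k-1}=a_kS_k+S_{k+1}$. It gives the same bound for the pairs $S_{k-1},S_k$ with $1\le k\le k_0-1-j$.

In either case at least $h/4-2$ consecutive pairs obey the bound. The total weight is at least $\frac12(h/4-2)\ell j/50$, which exceeds $\ell h^2/2000$ for large $h$. ∎

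*Theorem 6.2:* Let $q=4$, $\eta=1/5$, $\ell\ge1$, $\Lambda\ge15(\ell+2)^4$ and $h\ge h_0$. There are two models satisfying Assumptions 1–3, with $m=2^{h+2}$, depth $D=h+2$ and different skeletons, whose observed trajectories of length $n$ have total variation distance at most

$$mn\,\Lambda^{-\ell h^2/8000}.$$

*Proof:* Both trees are complete binary trees of height $h+2$ with observed leaves. They share the four subtrees rooted at the level-two nodes $y_1,\dots,y_4$. The sibling pairs are $\{y_1,y_2\},\{y_3,y_4\}$ in one tree and $\{y_1,y_3\},\{y_2,y_4\}$ in the other.

The alphabet is $\mathbb F_2^2$. For a node $v$ at level $k+2$, where $0\le k<h$, put

$$M_v(\zeta)=\sum_{i=0}^{\ell}M_{v,i}\zeta^i=\begin{pmatrix}a_k(\zeta)&1\\1&0\end{pmatrix},$$

with $a_k$ from Lemma 6.1. For leaves and level-one nodes put $M_v=\mathrm{Id}$. Each $M_{v,0}$ is invertible.

Let $\lambda=2/\Lambda$. Each *site* $(v,t)$ with $v\ne r$ is independently *open* with probability $\lambda$. All other sites are *closed*. At a closed site, $Y_{v,t}$ is a fresh uniform symbol. At an open site it is determined by the *check*

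$$\sum_{i=0}^{\ell}M_{v,i}Y_{v,t-i}+Y_{\mathrm{pa}(v),t}=0. \tag{13}$$

Each $K_v^s$ is $\lambda$ times a permutation matrix plus $1-\lambda$ times the uniform stochastic matrix. Its entries are at least $1/5$, and as in Example 1 its inverse has norm at most $2/\lambda=\Lambda$. The assumptions hold.

Use the same set $\omega$ of open sites in both models. Let $\Xi$ be a finite $\mathbb F_2$-linear form in the variables $Y_{v,t}$. We claim that $E[(-1)^\Xi\mid\omega]$ equals $1$ if $\Xi$ is a finite combination of checks at open sites, and equals $0$ otherwise.

The first assertion is immediate. For the second, order the sites by time and then by level, breaking ties arbitrarily. If the last site in $\Xi$ is closed, the expectation is zero. If it is open, eliminate it using (13) and continue. Almost surely, some run of $\ell$ times at which all sites are closed precedes the support of $\Xi$. The elimination cannot pass this run, so it ends either at a closed site or with the zero form. This proves the claim.

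Now suppose $\Xi$ involves only leaves at times in $[1,n]$ and is a combination of open checks, with coefficients $c_{v,t}\in\mathbb F_2^2$. Put $c_v=\sum_tc_{v,t}\zeta^{-t}$. The matrices $M_{v,i}$ are symmetric, so cancellation of the hidden variables gives

$$M_vc_v=\sum_{u:\,\mathrm{pa}(u)=v}c_u\qquad\text{for every hidden }v\ne r. \tag{14}$$

If all four $c_{y_i}$ vanish, so do the level-one coefficients. The combination then uses only checks common to the two models. Hence the conditional observed laws have the same Fourier coefficients, unless in one of the models such a combination has some $c_{y_i}\ne0$. The probability of this exceptional event bounds the total variation distance.

Within each $T_{y_i}$, call two sites adjacent if they occur in the same coefficient equation of (14). Each equation involves at most $\ell+3$ sites, and each site occurs in at most $\ell+2$ equations. The maximum degree is at most $(\ell+2)^2$.

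On the exceptional event, restrict $c$ to a connected component of its support in $T_{y_i}$ that contains a site of $y_i$. The restriction still satisfies (14) in that subtree. Sum it over the nodes at level $k+2$. By (14), these sums have the form $(S_k,S_{k-1})$ for a nonzero solution of (12). By Lemma 6.1, the component has at least $J=\lceil\ell h^2/2000\rceil$ sites.

The sum at the leaves is nonzero, since each $M_v$ is invertible. The leaf coefficients are those of $\Xi$. Thus the component contains one of the $mn$ observed sites.

In a graph of maximum degree $\kappa\ge2$, at most $(e\kappa)^J$ connected sets of $J$ vertices contain a given vertex [17, Lemma 2.1]. The exceptional event therefore has probability at most

$$mn\big(e(\ell+2)^2\lambda\big)^J\le mn\,\lambda^{J/2}\le mn\,\Lambda^{-J/4}.$$

All leaves have the same level, so staggering does not change the observed law. ∎

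*Corollary 6.3:* Fix $q=4$, $0<\eta\le1/5$, $\ell\ge1$ and $\Lambda\ge15(\ell+2)^4$. Let $n^*(m)$ be the least trajectory length from which some estimator recovers $T$ with probability at least $2/3$, for every model satisfying Assumptions 1–3 with at most $m$ observed nodes. Then

$$n^*(m)=m^{\Theta(\log m)}.$$

The same holds if only the skeleton is required.

*Proof:* For the upper bound, use Theorem 5.6 with $D\le1+\log_2m$. For the lower bound, use Theorem 6.2 with $h=\lfloor\log_2m\rfloor-2$. Success with probability $2/3$ on both models requires total variation distance at least $1/3$. ∎

## VII. Conclusion and Future Work

A positive nonsingular latent directed information tree can be recovered, with its orientation, from a single record in steady state. Memory raises the worst-case cost from polynomial to $m^{\Theta(\log m)}$. The two bounds have a common cause. A question about a node $D$ edges away can spread over order $D$ time steps, and each of these symbols meets noise on every edge.

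Some cases remain open. Our model has a common alphabet, and a parent acts only through its latest symbol, although a node's own memory may have any finite length. The upper bound covers every alphabet size, while the matching lower bound is proved for four symbols. The exact rate for binary processes, longer dependence on the parent, and the extension to polytrees are natural next questions.
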